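# The Critical Truncation Level for Non-Convex Truncated Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for regression with a non-convex truncated loss usually cover only the stationary points in a ball around the true parameter. We determine how strongly a loss can be truncated before local minima appear far outside that ball. We consider Gaussian inputs with $d\to\infty$ and $n/d\to\infty$. The answer depends on the noise only through $H$, the sum of the $d$ largest absolute errors. The critical level is $\sqrt\alpha=H/(2n)$ for the loss $\alpha\log(1+r^2/\alpha)$, and $\alpha=H/n$ for the loss $\alpha\log(1+|r|/\alpha)$.

Below this level, every noise vector produces exponentially many local minima at a distance superpolynomial in $d$. Above it, no stationary point lies beyond a distance polynomial in $n/d$, measured in units of the truncation scale. For power-law noise all stationary points then lie in a much smaller ball. Under standard Cauchy noise, the Cauchy loss passes from exponentially many local minima to a single stationary point when its scale crosses $(\log d)/\pi$, however large the sample.

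## 1 Introduction

Consider the linear model $y_i=w_*^\top x_i+\varepsilon_i$, $i=1,\dots,n$, with inputs $x_i\in\mathbb R^d$ and noise that may be heavy-tailed. Xu et al. (2018) study the estimation of $w_*$ by stochastic gradient descent (SGD) on
$$
\frac1n\sum_{i=1}^n\phi_\alpha\big(\ell(w^\top x_i-y_i)\big).
$$
Here $\ell$ is a standard loss, such as the square or absolute loss, and $\phi_\alpha$ is a concave truncation function. Their main example is $\phi_\alpha(x)=\alpha\log(1+x/\alpha)$. A smaller $\alpha$ means a stronger truncation.

For the square loss they bound the error of an approximate stationary point, and the bound improves as $\alpha$ decreases within an admissible range. The point is assumed to lie in a given ball around $w_*$. They leave the statistical error of stationary points of other losses for future work.

The objective itself is unconstrained, and truncation weakens the force that pulls a distant $w$ back towards $w_*$. We therefore ask: *at which value of $\alpha$ do distant local minima appear?* We prove the following.

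- We give an explicit critical level for a class of logarithmically truncated losses that includes truncated square and absolute losses. Below it there are $e^{\Omega(d)}$ distant local minima. This needs no assumption on the noise vector (Theorem 1).
- The constant is sharp (Theorems 2 and 3). For symmetric unimodal power-law noise with a finite mean, the error of the worst stationary point jumps from superpolynomial to $o(1)$ at the critical level.
- For Cauchy noise and the Cauchy loss, the threshold for a unique stationary point is $\sqrt\alpha=(\log d)/\pi$ (Corollary 4).
- For power-law noise with an infinite mean and smooth losses, we find the smallest error that a choice of $\alpha$ can guarantee for all stationary points. It is $\sqrt{d\log d/n}$ for Cauchy noise, and it diverges when the tail index is at most $2-\sqrt2$ (Corollary 5).

## 2 Related Work

Much of the landscape theory for robust regression concerns a bounded region. Loh (2017) controls the stationary points in a neighborhood of $w_*$, and the bound of Xu et al. (2018) builds on her analysis. Mei, Bai and Montanari (2018) prove uniqueness of the local minimizer in a ball of fixed radius when $n\gtrsim d\log d$. Zhang et al. (2019) obtain results of this kind under contamination. Montanari and Saeed (2026) treat $n\asymp d$ by the Kac–Rice formula, for minimizers in a bounded set. The minima constructed here lie outside all these regions. They also occur for analytic losses, unlike the minima that Wang, Díaz and Jiang (2026) find in nonsmooth problems.

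The closest earlier result is due to Reeds (1985). He showed that the number of false local maxima of the one-dimensional Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. In that problem, one observation beyond $2n$ can hold the parameter against the pull of all the others. We use the same balance of forces. In regression it is only one of $d$ equations, and our main work is to satisfy the other $d-1$ without losing a constant factor. We know of no earlier sharp threshold for this problem in growing dimension. Mizera and Müller (1999) study Cauchy-type losses through the breakdown point, which concerns global minimizers.

Three tools are adapted from elsewhere. We select samples greedily, as in matching pursuit (Mallat and Zhang, 1993). We keep coefficients bounded by repeated clipping, as Lyubarskii and Vershynin (2010) do for Kashin representations. Lemma 2 is a sample compression argument in the sense of Littlestone and Warmuth (1986).

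## 3 The Critical Truncation Level

### 3.1 Preliminaries and Notations

The inputs $x_i\sim N(0,I_d)$ are independent of one another and of the noise. A general non-singular covariance reduces to this case by a linear change of variables. We write $X$ for the matrix with rows $x_i^\top$, and $X_S$ for its rows indexed by $S$.

Throughout, $d\to\infty$ and $\Delta:=n/d\to\infty$, both at arbitrary speeds. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $c,C>0$ may depend on the loss, the noise distribution and fixed tolerances, but not on $n$, $d$ or the truncation level.

**Definition 1.** An even Lipschitz function $\rho$, differentiable away from $0$, is a *logarithmically truncated loss* if $\psi=\rho'$ satisfies:

1. $\psi>0$ on $(0,\infty)$;
2. $\psi(r)$ and $r\psi(r)$ are Lipschitz on $(0,\infty)$;
3. $r\psi(r)\to L\in(0,\infty)$ as $r\to\infty$.

Put $M=\sup\psi$. The loss is *smooth* if it also has a Lipschitz second derivative on $\mathbb R$ and $\rho''(0)>0$.

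In particular, $|\psi(r)|\le\min(M,C/|r|)$. For a scale $s>0$, the objective is
$$
F_s(w)=\frac{s^2}{n}\sum_{i=1}^n\rho\Big(\frac{w^\top x_i-y_i}{s}\Big).
$$
If $\rho$ has a kink, $\psi(0)$ stands for any number in $[-\psi(0+),\psi(0+)]$, chosen separately for each sample. Then $\nabla F_s$ stands for any resulting subgradient, and our inequalities hold for all choices. A point is stationary if some choice gives zero.

The first two truncation functions of Xu et al. give the following examples, up to a positive factor in the objective.

**Example 1.** Let $\phi_\alpha(x)=\alpha\log(1+x/\alpha)$. The square loss gives the Cauchy loss, with $s=\sqrt\alpha$, $\psi(r)=r/(1+r^2)$, $M=1/2$ and $L=1$. The absolute loss gives $s=\alpha$ and $M=L=1$.

**Example 2.** Let $\phi_\alpha(x)=\alpha\log(1+x/\alpha+x^2/(2\alpha^2))$. Then $L=2$. The square loss gives $s=\sqrt\alpha$ and $M\approx0.85$. The absolute loss gives $s=\alpha$ and $M=1$.

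Their third function is eventually constant, so it has distant stationary points for every $\alpha$.

Order the errors as $|\varepsilon|_{(1)}\ge\dots\ge|\varepsilon|_{(n)}$, and define the *critical scale*
$$
s_c=\frac ML\cdot\frac Hn,\qquad H=\sum_{j=1}^d|\varepsilon|_{(j)}.\tag{1}
$$

To see where this comes from, take $s=1$ and write $u=w-w_*$ and $r_i=x_i^\top u-\varepsilon_i$. Then
$$
\Psi(u):=n\langle\nabla F_1(w),u\rangle=\sum_{i=1}^nr_i\psi(r_i)+\sum_{i=1}^n\varepsilon_i\psi(r_i).\tag{2}
$$
Far from $w_*$, the first sum is about $Ln$. Only about $d$ residuals can be small there, so the second sum is at least about $-MH$. The theorems below show that this estimate is essentially attained, and at local minima.

### 3.2 Distant Local Minima below the Critical Level

**Theorem 1.** *Fix $\eta\in(0,1)$ and $K>0$. Let the noise vector be deterministic and arbitrary, and let $0<s\le(1-\eta)s_c$. Then w.h.p. $F_s$ has at least $e^{\eta d/40}$ local minimizers $w$ with*
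$$
\|w-w_*\|\ge(d\log n)^KH.
$$

**Remark.** The noise vector may change with $n$, so the result applies to random noise by conditioning. Each minimizer fits exactly $d$ samples to within $O(s)$, and different minimizers fit different sets. Most of the fitted samples are among the $d$ noisiest. The rest are chosen to make the $d$ inputs almost linearly dependent, with coefficients close to the signs of the large errors.

### 3.3 Stationary Points above the Critical Level

**Theorem 2.** *Fix $\eta\in(0,1)$. Let the noise vector be deterministic and arbitrary, and let $s\ge(1+\eta)s_c$. Then w.h.p.*
$$
\langle\nabla F_s(w),w-w_*\rangle\ge\frac{\eta L}{5}s^2\quad\text{for all }w\text{ with }\|w-w_*\|\ge(n/d)^{8/\eta}s.
$$

**Remark.** Suppose $n\le d^{O(1)}$, and fix $K\ge8/\eta$. The probability of a stationary point beyond distance $n^Ks$ tends to one if $s\le(1-\eta)s_c$, and to zero if $s\ge(1+\eta)s_c$. So (1) is the sharp threshold for every noise vector.

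For power-law noise the radius can be reduced much further, with no upper bound on $n$.

**Assumption 1.** The errors are i.i.d. with an even density that is strictly decreasing on $(0,\infty)$. For some $a,\beta>0$, $\Pr(|\varepsilon_1|>t)\sim at^{-\beta}$ as $t\to\infty$.

This covers every Student distribution. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. The representation $\Gamma_j/\Gamma_{n+1}$ of uniform order statistics gives $|\varepsilon|_{(j)}=(1+o_P(1))(an/\Gamma_j)^{1/\beta}$, uniformly in $j\le d$. Hence
$$
s_c=(1+o_P(1))\,\frac ML\,a^{1/\beta}\times
\begin{cases}
\frac{\beta}{\beta-1}(d/n)^{1-1/\beta},&\beta>1,\\[2pt]
\log d,&\beta=1,\\[2pt]
n^{1/\beta-1}\sum_{j\ge1}\Gamma_j^{-1/\beta},&\beta<1.
\end{cases}\tag{3}
$$

**Theorem 3.** *Let Assumption 1 hold, fix $\eta,\delta\in(0,1)$, and let $s$ be any deterministic sequence. Outside an event of probability $o(1)$, the inequality $s\ge(1+\eta)s_c$ implies the following.*

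*(a) $\langle\nabla F_s(w),w-w_*\rangle\ge cs^2$ for all $w$ with $\|w-w_*\|\ge\delta(1+s)$.*

*(b) If the loss is smooth and $s\ge s_0$ for a fixed $s_0>0$, then $F_s$ has exactly one stationary point $\hat w$ in $\mathbb R^d$. It satisfies $\|\hat w-w_*\|\le C\|\nabla F_s(w_*)\|$.*

**Remark.** For $\beta>1$ we have $s_c\to0$, and the transition is discontinuous. Just above $s_c$, every stationary point is consistent. Just below it, some local minima have error larger than every power of $d$. This includes the truncated absolute loss.

Part (a) also brings SGD into the ball from any starting point $w_1$. We have $n^{-1}\sum_i\|x_i\|^2\le2d$ w.h.p. Outside the ball, a step of size $\gamma$ therefore changes $\|w-w_*\|^2$ by at most $-2\gamma cs^2+2\gamma^2M^2s^2d$ in expectation. For $\gamma\le c/(2M^2d)$, optional stopping bounds the expected entrance time by $\|w_1-w_*\|^2/(c\gamma s^2)$.

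### 3.4 Statistical Error of the Worst Stationary Point

**Corollary 4.** *Let the noise be standard Cauchy and let $\rho(r)=\frac12\log(1+r^2)$. Fix $\eta\in(0,1)$.*

- *If $s\ge(1+\eta)(\log d)/\pi$, then w.h.p. $F_s$ has exactly one stationary point.*
- *If $s\le(1-\eta)(\log d)/\pi$, then w.h.p. $F_s$ has $e^{\Omega(d)}$ local minimizers.*

**Remark.** The likelihood corresponds to $s=1$, so it has exponentially many local maxima however fast $n$ grows. If we formally put $d=1$ in (1), the event $\{s_c<1\}$ has limiting probability $e^{-1/\pi}$. This agrees with Reeds's probability that there is no false maximum.

Let $\mathrm{Err}(s)$ be the supremum of $\|w-w_*\|$ over all stationary points of $F_s$.

**Corollary 5.** *Let the loss be smooth and let Assumption 1 hold. If $\beta>1$, every fixed $s$ gives $\mathrm{Err}(s)=O_P(\sqrt{d/n})$. If $\beta\le1$, put*
$$
e_n^2=\begin{cases}(d\log d)/n,&\beta=1,\\ d\,n^{(\beta^2-4\beta+2)/\beta},&\beta<1.\end{cases}
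$$
*For each $\gamma>0$ there are $c,C>0$ such that:*

- *every deterministic sequence $s$ satisfies $\liminf\Pr(\mathrm{Err}(s)\ge ce_n)\ge1-\gamma$;*
- *some deterministic sequence $s$ satisfies $\liminf\Pr(\mathrm{Err}(s)\le Ce_n)\ge1-\gamma$.*

**Remark.** For fixed $s$ and any $\beta$, the stationary point nearest to $w_*$ has error $O_P(\sqrt{d/n})$, by the local convexity shown in Appendix C. Corollary 5 thus measures the cost of dropping the assumption that the point lies in a ball. Under Cauchy noise, all stationary points can be made consistent exactly when $n\gg d\log d$. For $\beta\le2-\sqrt2$, no sample size suffices.

## 4 Conclusions

The sum of the $d$ largest errors determines how strongly a loss can be truncated before distant local minima appear. With a finite mean, the critical level tends to zero. With an infinite mean and a power-law tail, it diverges and forces a slower rate for the worst stationary point.

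We have not estimated the basins of the distant minima, and we do not claim that SGD reaches them from a typical start. The exact threshold at a fixed ratio $n/d$ and the extension to non-Gaussian inputs remain open.

## Appendix A. Proof of Theorem 1

We use two standard facts about a $k\times l$ matrix $G$ with independent $N(0,1)$ entries, where $k\le l$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie in $[\sqrt l-\sqrt k-t,\ \sqrt l+\sqrt k+t]$ (Davidson and Szarek, 2001).
- **(G2)** If $k=l$, then $\Pr(\|G^{-1}\|>t\sqrt k)\le C/t$ (Edelman, 1988).

Put $\Theta=d\log n$. The following lemma, proved in Section A.1, completes a given set of inputs to an almost singular matrix with a prescribed almost-null vector.

**Lemma 1.** *Fix $\delta\in(0,1/10)$ and $K>0$. Let $m_0$ be the power of two in $(\delta d/2,\delta d]$. Let $O\subset\{1,\dots,d\}$ have size $d-m_0$, and let $\lambda^0\in\{\pm1\}^O$, extended by zeros.*

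*There are a $\sigma$-field $\mathcal G$ and an event in $\mathcal G$ of probability $1-o(1)$, uniformly in $O$ and $\lambda^0$, on which the following holds. There is a set $S$ of size $d$ with $O\subset S\subset O\cup\{d+1,\dots,n\}$ such that:*

*(a) $X_S^{-1}=Q+v\lambda^\top$, where $\|\lambda-\lambda^0\|_\infty\le\delta$, $\|Q\|\le d^4$ and $\|v\|\ge\Theta^K$. All these objects are $\mathcal G$-measurable.*

*(b) Given $\mathcal G$, each $x_i$ with $i\notin S$ is Gaussian. For every $u$, the conditional standard deviation of $x_i^\top u$ is at least $(\|u\|-\|X_Su\|_\infty)/\Theta$.*

**Proof of Theorem 1.** Divide $u=w-w_*$ and $\varepsilon$ by $s$, so that $s=1$ and
$$
Ln\le(1-\eta)MH.\tag{4}
$$
Relabel so that $|\varepsilon_1|\ge\dots\ge|\varepsilon_n|$. We may assume $K\ge10$. Set $\delta=\eta/10$ and choose $r_0>0$ with $\psi(r_0)\ge(1-\delta)M$.

Let $O$ consist of $1,\dots,d-2m_0$ and any $m_0$ of the next $2m_0$ indices. Apply Lemma 1 with exponent $K+2$ and $\lambda^0_i=\operatorname{sign}\varepsilon_i$, where $\operatorname{sign}0=1$. Since $\|\varepsilon_S\|_1\le H$,
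$$
\Lambda:=\langle\lambda,\varepsilon_S\rangle\ge\sum_{i\in O}|\varepsilon_i|-\delta H\ge(1-3\delta)H.
$$
The point $u_0=X_S^{-1}\varepsilon_S=Q\varepsilon_S+\Lambda v$ fits the samples in $S$ exactly, and $\|u_0\|\ge\Theta^{K+2}H/3$. With $\bar Q=Q-Q\varepsilon_S\lambda^\top/\Lambda$,
$$
X_S^{-1}=\bar Q+u_0\lambda^\top/\Lambda,\qquad\|\bar Q\|\le d^5.\tag{5}
$$

*The other residuals are large.* For $i\notin S$, let $a_i=x_i^\top u_0-\varepsilon_i$. By Lemma 1(b), $a_i$ is conditionally Gaussian with standard deviation at least $\sigma:=\Theta^KH$. Bounding its density gives
$$
\Pr\Big(|a_i|\le\frac{\sigma}{nd}\,\Big|\,\mathcal G\Big)\le\frac1{nd},\qquad
\mathbb E\Big[\frac{\mathbf 1\{|a_i|>\sigma/(nd)\}}{|a_i|}\,\Big|\,\mathcal G\Big]\le\frac{1+\log(nd)}{\sigma}.
$$
By a union bound, Markov's inequality and (4), w.h.p.
$$
\sum_{i\notin S}\frac1{|a_i|}\le\frac{n\Theta}{\sigma}\le C\Theta^{-9}.\tag{6}
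$$
In particular, $|a_i|\ge c\Theta^9$ for every $i\notin S$. Also $\max_i\|x_i\|\le\Theta$ w.h.p.

*A trapping box.* Use the residuals $\xi\in[-r_0,r_0]^S$ of the samples in $S$ as coordinates. By (5),
$$
u(\xi)=u_0+X_S^{-1}\xi=(1+\theta)u_0+\bar Q\xi,\qquad\theta=\langle\lambda,\xi\rangle/\Lambda.
$$
Here $|\theta|\le Cd/H=o(1)$. Since $|\varepsilon_i|\le H$, uniformly on the box and in $i\notin S$,
$$
r_i=(1+\theta)a_i+\theta\varepsilon_i+x_i^\top\bar Q\xi=(1+\theta)a_i+O(\Theta^7)=(1+o(1))a_i.
$$
Thus $a_i\psi(r_i)=L+o(1)$ and $|\psi(r_i)|\le C/|a_i|$.

Write $nF_1=\sum_{j\in S}\rho(\xi_j)+V(\xi)$, where $V=\sum_{i\notin S}\rho(r_i)$. By (5),
$$
\nabla V=\frac\lambda\Lambda\sum_{i\notin S}a_i\psi(r_i)+\sum_{i\notin S}\psi(r_i)\Big(\frac{\varepsilon_i}{\Lambda}\lambda+\bar Q^\top x_i\Big).
$$
The second sum is $o(1)$ by (6). Hence (4) gives
$$
\|\nabla V\|_\infty\le\frac{(1+\delta)(1-10\delta)}{1-3\delta}M+o(1)\le(1-6\delta)M+o(1)<\psi(r_0).
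$$
At a boundary point of the box, moving a coordinate with $|\xi_j|=r_0$ inward therefore decreases $F_1$. So the minimum over the box is attained in the interior. It is a local minimum of $F_1$, and it satisfies $\|u\|\ge\Theta^KH$.

*Counting.* Each of the $\binom{2m_0}{m_0}$ choices of $O$ succeeds with probability $1-o(1)$, uniformly. By Markov's inequality, w.h.p. at least half of them succeed. The resulting minimizer determines $S=\{i:|r_i|\le r_0\}$, and hence $O$. So there are at least $2^{m_0-1}\ge e^{\eta d/40}$ distinct minimizers. ∎

### A.1 Proof of Lemma 1

Let $T=(\frac12\log\Delta)^{1/2}$, which tends to infinity. Put $m_t=2^{-t}m_0$, and let $t_*$ be the first $t$ with $m_t<d^{2/3}$. For large $d$,
$$
\tfrac14\log_2d\le t_*\le\tfrac13\log_2d+1.
$$
At the start of stage $t$ we have a matrix $X_t$ of $d-m_t$ chosen rows, a coefficient vector $\lambda_t$, and the remainder $z_t=X_t^\top\lambda_t$. Initially $X_0=X_O$ and $\lambda_0=\lambda^0$, so $\|z_0\|\le2d$ w.h.p.

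**Step 1: one stage.** Let $t<t_*$. Write $m=m_t$, $b=m/2$, $z=z_t$ and $e=e_t=z/\|z\|$.

Scan the unused inputs with indices above $d$ in order, revealing only $x_i^\top e$. Accept an input if $x_i^\top e\in[T,2T]$, and then reveal it completely. Stop after $b$ acceptances. The accepted rows form a block
$$
Y=G+ge^\top,\qquad g\in[T,2T]^b.
$$
Given the past and $g$, the rows of $G$ are independent $N(0,I-ee^\top)$. Append $Y$ to $X_t$ to obtain $X_{t+1}$.

The acceptance probability is at least $e^{-T^2}=\Delta^{-1/2}$. Over all stages, the expected number of scanned inputs is at most $d\sqrt\Delta=o(n)$. We may therefore run the construction on an infinite i.i.d. sequence, since w.h.p. it uses only indices below $n-d$.

Let $\kappa=\|z\|/\sum_jg_j$. Then $z':=z-\kappa Y^\top\mathbf 1=-\kappa G^\top\mathbf 1$ has conditional law
$$
N\big(0,\sigma^2(I-ee^\top)\big),\qquad\sigma=\kappa\sqrt b\le\frac{\|z\|}{T\sqrt b}.\tag{7}
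$$
This replaces the remainder by a fresh Gaussian vector, which we now cancel approximately with the old rows.

Let $P$ project onto the right singular vectors of $X_t$ whose singular values are at least $m/(4\sqrt d)$. Let $\mu$ solve $X_t^\top\mu=Pz'$. Clip each coordinate of $\mu$ to $[-h,h]$, where $h=\delta2^{-t-1}$, and call the result $\bar\mu$. Set
$$
\lambda_{t+1}=(\lambda_t-\bar\mu,\,-\kappa\mathbf 1),\qquad\text{so that}\qquad z_{t+1}=(I-P)z'+X_t^\top(\mu-\bar\mu).\tag{8}
$$
The chosen rows are almost surely linearly independent, and clipping keeps $\lambda_t\ne0$. So $z_t\ne0$ and every stage is well defined.

**Step 2: singular values of $X_t$.** In each accepted row, replace the tested component by an independent $N(0,1)$ variable. Each modified row is standard Gaussian given the earlier ones. The resulting matrix $\tilde X_t$ therefore has i.i.d. Gaussian entries.

The difference $X_t-\tilde X_t$ has rank at most $t$, and w.h.p. its Frobenius norm is at most $(2T+2)\sqrt d$. By (G1) and $m_t\ge d^{2/3}/2$, w.h.p. for all $t\le t_*$,
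$$
\sigma_{\min}(\tilde X_t)\ge\frac{m_t}{4\sqrt d},\qquad\|X_t\|\le3T\sqrt d.\tag{9}
$$
By interlacing, (9) implies $\operatorname{rank}(I-P)\le m+t\le2m$.

**Step 3: the remainder contracts.** We claim that w.h.p., for all $t<t_*$,
$$
\|z_{t+1}\|\le\frac6T\|z_t\|,\qquad
\|\lambda_{t+1}-(\lambda_t,0)\|_\infty\le\min\Big(\delta2^{-t-1},\frac{12\|z_t\|}{T}\Big).\tag{10}
$$
Condition on $g$ and on a past in which (9) holds at time $t$ and $\|z_t\|\le2d(6/T)^t$. Each $\mu_i$ is a centered Gaussian with standard deviation at most $\nu:=4\sigma\sqrt d/m$. From (7) and $m\ge\delta d2^{-t-1}$,
$$
\nu/h\le CT^{-1}(34/T)^t.
$$
Since $\mathbb E(\mu_i-\bar\mu_i)^2\le\mathbb E\mu_i^6/h^4\le15\nu^6/h^4$, we obtain
$$
\mathbb E\|X_t^\top(\mu-\bar\mu)\|^2\le\frac{135\,T^2d^2\nu^6}{h^4}
\le C\sigma^2m\,T^2\Big(\frac dm\Big)^3\Big(\frac\nu h\Big)^4\le C\sigma^2m\,T^{-2}2^{-t}.
$$
By Markov's inequality and Gaussian concentration, the bounds
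$$
\|X_t^\top(\mu-\bar\mu)\|\le\sigma\sqrt m,\qquad\|(I-P)z'\|\le3\sigma\sqrt m,\qquad\|z'\|\le2\sigma\sqrt d
$$
all hold except with probability $CT^{-2}2^{-t}+2e^{-m/2}$. These probabilities sum to $o(1)$ over $t<t_*$.

The first two bounds and (8) give $\|z_{t+1}\|\le4\sigma\sqrt m\le6\|z\|/T$. The third gives $\|\mu\|\le8\sigma d/m\le12\|z\|/T$, because $m^{3/2}\ge d$. Finally, $\kappa\le\nu\le h$ and $\kappa\le\|z\|/T$. This proves (10).

It follows that $\|\lambda_{t_*}-\lambda^0\|_\infty\le\delta$ and $\|z_{t_*}\|\le2d(6/T)^{(\log_2d)/4}$. Since $\log\Theta\le2\log d+3\log T=o(\log d\cdot\log T)$,
$$
\|z_{t_*}\|\le\Theta^{-K'}\quad\text{eventually, for every fixed }K'.\tag{11}
$$

**Step 4: only one direction is almost singular.** We construct right inverses $W_t=Q_t+v_t\lambda_t^\top$ of $X_t$. Start with $v_0=0$ and the pseudoinverse $Q_0$ of $X_0$. Its columns have norm at most $1$ by (9).

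At stage $t$, the vector $e$ lies in the row space of $X_t$. So the restriction of $G$ to $\ker X_t$ is a standard $b\times2b$ Gaussian matrix. Let $D:\mathbb R^b\to\ker X_t$ be its pseudoinverse. Except with probability $Cde^{-cb}$, we have $\|D\|\le3/\sqrt b$, and $\|Ga\|\le2\sqrt b\|a\|$ for $a=v_t$ and for each column $a$ of $Q_t$. For those vectors $a$,
$$
\|(I-DG)a\|\le7\|a\|,\qquad\text{and also}\qquad\|Dg\|\le6T.
$$

Since $X_tD=0$ and $YD=I$, the matrix $W_{t+1}=[\,W_t-DYW_t,\ D\,]$ is a right inverse of $X_{t+1}$. Moreover,
$$
e^\top W_t=\lambda_t^\top X_tW_t/\|z_t\|=\lambda_t^\top/\|z_t\|.
$$
Therefore $W_{t+1}=Q_{t+1}+v_{t+1}\lambda_{t+1}^\top$, where
$$
\begin{aligned}
v_{t+1}&=(I-DG)v_t-Dg/\|z_t\|,\\
Q_{t+1}&=[\,(I-DG)Q_t,\ D\,]+v_{t+1}\big((\lambda_t,0)-\lambda_{t+1}\big)^\top.
\end{aligned}
$$

By induction, $\|v_t\|\|z_t\|\le42$. Indeed, this bound gives $\|v_{t+1}\|\|z_t\|\le294+6T\le7T$, and (10) then gives $\|v_{t+1}\|\|z_{t+1}\|\le42$. By (10), each column of the last term of $Q_{t+1}$ has norm at most $84$. The largest column norm $q_t$ of $Q_t$ thus satisfies $q_{t+1}\le7q_t+87$. Hence $q_{t_*}\le C7^{t_*}\le Cd$.

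**Step 5: completion.** Append the next $m_{t_*}$ inputs without testing them. This defines $S$. Let $G$ be the appended block, and let $D$ be the inverse of its restriction to $\ker X_{t_*}$. By (G1) and (G2), w.h.p. $\|G\|\le3\sqrt d$ and $\|D\|\le d$. Then $X_S^{-1}=Q+v\lambda^\top$ with
$$
Q=[\,(I-DG)Q_{t_*},\ D\,],\qquad v=(I-DG)v_{t_*},\qquad\lambda=(\lambda_{t_*},0),
$$
and $\|Q\|\le Cd^3\le d^4$.

Since $z_{t_*}^\top X_S^{-1}=\lambda^\top$, we have $(1-\langle z_{t_*},v\rangle)\lambda=Q^\top z_{t_*}$. The right side is $o(1)$ by (11), while $\|\lambda\|\ge1/2$. So $\|v\|\ge1/(2\|z_{t_*}\|)\ge\Theta^K$. This proves (a).

Let $\mathcal G$ be generated by everything revealed and by the auxiliary variables of Step 2. Given $\mathcal G$, an unscanned input is standard Gaussian. An input rejected at stage $t$ is Gaussian with covariance $I-e_te_t^\top$.

Let $u^\perp$ be the component of $u$ orthogonal to $e_t$, and let $x_j$ be an input accepted at stage $t$. Since $x_j^\top e_t\ge1$, we have $|e_t^\top u|\le|x_j^\top u|+\|x_j\|\|u^\perp\|$. By (9),
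$$
\|u\|\le\|X_Su\|_\infty+(1+3T\sqrt d)\|u^\perp\|\le\|X_Su\|_\infty+\Theta\|u^\perp\|.
$$
This proves (b). ∎

## Appendix B. Proof of Theorem 2

The next lemma limits the number of samples that one parameter can fit.

**Lemma 2.** *Let the noise be deterministic. Let $J$ be a set of at most $N$ indices, and let $k>d$, $A>0$ and $R\ge0$. Suppose that $\Pr(|x_i^\top u-\varepsilon_i|\le A)\le q$ for all $i\in J$ and all $\|u\|\ge R$. Then the probability that some $u$ with $\|u\|\ge R$ has $|r_i|\le A$ for $k$ indices of $J$ is at most $(4eN/k)^kq^{k-d}$.*

**Proof.** Suppose this happens for a set $I$ of $k$ indices. The set $\{u:|r_i|\le A\text{ for all }i\in I\}$ is almost surely a bounded polytope. By convexity of the norm, it has a vertex of norm at least $R$.

That vertex solves $d$ equations $r_i=\pm A$. For fixed indices and signs, the solution is independent of the other $k-d$ inputs. A union bound gives $\binom Nk\binom kd2^dq^{k-d}$, which is at most the stated quantity. ∎

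**Proof of Theorem 2.** Rescale to $s=1$, so that $MH\le Ln/(1+\eta)$. For any real $l\ge d$, a sum of at most $l$ absolute errors is at most $lH/d$.

Apply Lemma 2 to all indices, with
$$
A=\Delta^2,\qquad R=\Delta^{8/\eta},\qquad q=\Delta^{-6/\eta},\qquad k=\lceil(1+\eta/2)d\rceil.
$$
The probability bound is at most $(4e\Delta)^{2d}\Delta^{-3d}=o(1)$. So w.h.p. every $u$ with $\|u\|\ge R$ has at most $(1+\eta/2)d$ residuals in $[-\Delta^2,\Delta^2]$. By (2),
$$
\Psi(u)\ge(n-2d)(L-o(1))-\Big(1+\frac\eta2\Big)MH-\frac{C}{\Delta^2}\,\Delta H
\ge Ln\Big(\frac{\eta}{2(1+\eta)}-o(1)\Big).
$$
This is eventually at least $\eta Ln/5$. ∎

## Appendix C. Proof of Theorem 3

In this appendix $u=(w-w_*)/s$, $\tilde\varepsilon_i=\varepsilon_i/s$ and $r_i=x_i^\top u-\tilde\varepsilon_i$. Then
$$
\langle\nabla F_s(w),w-w_*\rangle=\frac{s^2}{n}\Psi(u),\qquad\Psi(u)=\sum_i(r_i+\tilde\varepsilon_i)\psi(r_i).
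$$
Let $\zeta\sim N(0,1)$ be independent of the noise. The mean of one summand at $\|u\|=R$ is $m(R)=\mathbb E[R\zeta\,\psi(R\zeta-\tilde\varepsilon_1)]$. The following estimates are proved in Section C.1.

**Lemma 3.** *(i) For all $R>0$ and $t\in\mathbb R$,*
$$
|t\,\mathbb E\psi(R\zeta-t)|\le C\min(1,t^2/R^2),\qquad t^2\,\mathbb E\psi(R\zeta-t)^2\le C(1+|t|).
$$
*(ii) There are $c_1,R_0>0$, independent of $s$, such that $m(R)\ge c_1$ for $R\ge\delta(1+1/s)$, and $m(R)\ge(1-\eta/8)L$ for $R\ge R_0(1+1/s)$.*

**Proof of Theorem 3(a).** We have $|\varepsilon|_{(d)}\ge c\Delta^{1/\beta}$ w.h.p., and so $s_c\ge c_0\Delta^{1/\beta-1}$ w.h.p. We may therefore assume $s\ge c_0\Delta^{1/\beta-1}$. By Theorem 2, applied conditionally on the noise, it suffices to consider
$$
\delta(1+1/s)\le\|u\|\le\Delta^{8/\eta}.\tag{12}
$$

Call an error *large* if $|\tilde\varepsilon_i|>B:=\Delta/\log^2\Delta$. This has probability at most $C\Delta^{-1}\log^{2\beta}\Delta$. So w.h.p. the set $J$ of large errors has at most $N:=\lceil d\log^{2\beta+1}\Delta\rceil$ elements. Split $\Psi=\Psi_J+\Psi_{J^c}$ accordingly.

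*Large errors.* Condition on the noise. A centered Gaussian density is at most $1/|t|$ at the point $t$. Hence, for $i\in J$ and every $u$,
$$
\Pr(|r_i|\le\sqrt\Delta)\le C\sqrt\Delta/B\le\Delta^{-1/3}.
$$
Apply Lemma 2 with $R=0$, $A=\sqrt\Delta$ and $k=\lceil(1+\eta/2)d\rceil$. The probability bound is at most $(4eN/d)^{2d}\Delta^{-\eta d/6}=o(1)$. Since $r\psi(r)\ge0$ and $s\ge(1+\eta)s_c$, w.h.p. for all $u$,
$$
\Psi_J(u)\ge-\Big(1+\frac\eta2\Big)\frac{MH}{s}-\frac{C}{\sqrt\Delta}\cdot\frac Nd\cdot\frac Hs\ge-\Big(1-\frac\eta4\Big)Ln-o(n).\tag{13}
$$
Also $\|X_J\|\le3\sqrt N$ w.h.p., and $N(1+1/s)=o(n)$. Therefore
$$
|\Psi_J(u)|\le M\|X_Ju\|_1\le3MN\|u\|=o(n)\qquad\text{for }\|u\|\le R_0(1+1/s).\tag{14}
$$

*The other errors.* Let $\chi(r,t)=(r+t)\psi(r)$, and choose $C_2$ with $|\chi(r,t)|\le C_2(1+|t|)$. To remove a possible jump at $r=0$, set
$$
\tilde\chi(r,t)=\mathbf 1\{|t|\le B\}\,\min\big\{\chi(r,t),\ C_2(1+|t|)(2\Delta^2|r|-1)\big\}.
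$$
This function is bounded by $CB$ and is $C\Delta^3$-Lipschitz in $r$. For $|t|\le B$ it is at most $\chi$, with equality when $|r|\ge\Delta^{-2}$.

On the region (12), $\Pr(|r_i|<\Delta^{-2}\mid\tilde\varepsilon_i)\le C\Delta^{-2}$. By Lemma 3(i), the conditional mean of $\chi(r_i,\tilde\varepsilon_i)$ given $\tilde\varepsilon_i$ is bounded, so omitting the large errors changes its mean by $o(1)$. Together with the second bound in Lemma 3(i), this gives
$$
\mathbb E\tilde\chi(r_i,\tilde\varepsilon_i)=m(\|u\|)+o(1),\qquad\mathbb E\tilde\chi(r_i,\tilde\varepsilon_i)^2\le CB,
$$
uniformly on (12).

For fixed $u$, Bernstein's inequality bounds the probability that $\sum_i\tilde\chi(r_i,\tilde\varepsilon_i)$ deviates from its mean by more than $n(\log\Delta)^{-1/4}$ by $2\exp(-cd\log^{3/2}\Delta)$. The region (12) has a $\Delta^{-4}$-net of size at most $\exp(Cd\log\Delta)$. Since $\|X\|\le3\sqrt n$ w.h.p., passing to the nearest net point changes the sum and its mean by $O(n/\Delta)$. Hence w.h.p., uniformly on (12),
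$$
\Psi_{J^c}(u)\ge n\,m(\|u\|)-o(n).\tag{15}
$$

If $\|u\|\le R_0(1+1/s)$, then (14), (15) and Lemma 3(ii) give $\Psi(u)\ge(c_1-o(1))n$. Otherwise (13), (15) and Lemma 3(ii) give $\Psi(u)\ge(\eta L/8-o(1))n$. ∎

**Proof of Theorem 3(b).** We use a standard local convexity argument. The Hessian is $\nabla^2F_s=n^{-1}\sum_i\psi'(r_i)x_ix_i^\top$.

The noise is a mixture of uniform laws on intervals $[-z,z]$. Under each of them, $\psi'(\varepsilon_1/s)$ has mean $(s/z)\psi(z/s)>0$. So $\mathbb E\psi'(\varepsilon_1/s)$ is positive. It is continuous in $s$ and tends to $\psi'(0)>0$ as $s\to\infty$. It is therefore at least some $b_0>0$ for all $s\ge s_0$. Since $\psi'$ is bounded, Bernstein's inequality on a net of the unit sphere gives $\nabla^2F_s(w_*)\succeq(b_0-o_P(1))I$.

Let $\|u\|\le\omega$, where $\omega$ is a small constant. When $\|X\|\le3\sqrt n$, at most $9\omega n$ indices have $|x_i^\top u|>\sqrt\omega$. By (G1) and a union bound, w.h.p. every index set $I$ of at most that size has $\|X_I\|^2\le Cn\omega\log(1/\omega)$. Since $\psi'$ is bounded and Lipschitz,
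$$
\|\nabla^2F_s(w)-\nabla^2F_s(w_*)\|\le C\sqrt\omega+C\omega\log(1/\omega).
$$
For small $\omega$, the objective is thus w.h.p. $(b_0/2)$-strongly convex on $\{\|w-w_*\|\le\omega s\}$.

Apply part (a) with $\delta(1+1/s_0)\le\omega$. All stationary points then lie in this ball. One exists because $F_s$ is coercive. Strong convexity gives uniqueness and $\|\hat w-w_*\|\le(2/b_0)\|\nabla F_s(w_*)\|$. ∎

### C.1 Proof of Lemma 3

(i) By symmetry, take $t>0$. Let $x=t/R$, and let $p$ be the standard normal density. Since $\psi$ is odd and $\psi(r)\le C/r$ for $r>0$,
$$
|t\,\mathbb E\psi(R\zeta-t)|\le Cx\int_0^\infty\frac{p(x-y)-p(x+y)}{y}\,dy\le Cx\int_0^\infty p(x-y)\min(1/y,2x)\,dy.
$$
The last integral is at most $2x$. Splitting it at $y=x/2$ shows that it is also at most $2x\Pr(\zeta>x/2)+2/x\le C/x$. This proves the first bound.

For the second, let $r=R\zeta-t$. Where $|r|\ge t/2$, we have $\psi(r)^2\le C/t^2$. Where $|r|<t/2$, the density of $r$ is at most $2/t$. Since $\int\psi^2<\infty$, the bound follows.

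(ii) Let $\tilde f$ be the density of $\tilde\varepsilon_1$. The function $k(t)=t\,\mathbb E\psi(t-\tilde\varepsilon_1)$ is even, and $m(R)=\mathbb Ek(R\zeta)$. For $t>0$,
$$
k(t)=t\int_0^\infty\psi(r)\big(\tilde f(t-r)-\tilde f(t+r)\big)\,dr,
$$
and the integrand is non-negative. For $t\ge\delta(1+1/s)$, restrict the integral to $[t/2,3t/2]$, where $t\psi(r)\ge c$. This gives
$$
k(t)\ge c\big[\Pr(|\varepsilon_1|\le st/2)-\Pr(|\varepsilon_1-2st|\le st/2)\big].
$$
The bracket is a positive continuous function of $st\in[\delta,\infty)$ that tends to one. So it is bounded below by a positive constant. Restricting to $|\zeta|\ge1$ proves the first claim.

For the second claim, put $r=R\zeta-\tilde\varepsilon_1$, so that $m(R)=\mathbb E[r\psi(r)]+\mathbb E[\tilde\varepsilon_1\psi(r)]$. The density of $r$ is at most $1/R$, so the first term tends to $L$ as $R\to\infty$, uniformly in $s$. For $R\ge R_0/s$, part (i) bounds the second term in absolute value by $C\,\mathbb E\min(1,\varepsilon_1^2/R_0^2)$. This tends to zero as $R_0\to\infty$. ∎

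## Appendix D. Proofs of Corollaries 4 and 5

**Corollary 4.** Here $a=2/\pi$, $\beta=1$ and $M/L=1/2$. By (3), $s_c=(1+o_P(1))(\log d)/\pi$. Apply Theorems 1 and 3(b) with $\eta/2$ in place of $\eta$. ∎

**Corollary 5.** Given the noise, $\nabla F_s(w_*)$ is a centered Gaussian vector with covariance
$$
\frac1{n^2}\sum_is^2\psi(\varepsilon_i/s)^2\,I_d.\tag{16}
$$
If $\beta>1$ and $s$ is fixed, then $s\ge2s_c$ w.h.p. The claim follows from Theorem 3(b) and (16).

Now let $\beta\le1$. Put $\tau=\log d$ if $\beta=1$, and $\tau=n^{1/\beta-1}$ if $\beta<1$. Then $e_n^2=\tau^{2-\beta}d/n$. By (3), there are $c_3,C_3>0$ such that, eventually, $2c_3\tau\le s_c\le C_3\tau/2$ with probability at least $1-\gamma/2$.

For the upper bound, take $s=C_3\tau$. Then
$$
\mathbb E\big[s^2\psi(\varepsilon_1/s)^2\big]\le C\,\mathbb E\min(\varepsilon_1^2,s^2)\le Cs^{2-\beta}.
$$
Theorem 3(b), (16) and Markov's inequality give the claim.

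For the lower bound, split the sequence $s$ into two cases. If $s\le c_3\tau$, Theorem 1 gives $\mathrm{Err}(s)\ge H\ge cn\tau\ge e_n$ with probability at least $1-\gamma/2-o(1)$.

Suppose instead that $s>c_3\tau$. Since $n\tau^{-\beta}\to\infty$, w.h.p. at least $cn\tau^{-\beta}$ errors have absolute value in $[c_3\tau/2,c_3\tau]$. A smooth loss has $|\psi(r)|\ge c|r|$ on $[-1,1]$. So (16) gives $\|\nabla F_s(w_*)\|\ge ce_n$ w.h.p. The gradient is Lipschitz with constant $C\|X\|^2/n\le9C$ w.h.p. Every stationary point is therefore at distance at least $c'e_n$ from $w_*$, and one exists by coercivity. ∎
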